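\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Returns to Austerity: What Bias Buys a Random Walk on a Gaussian Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much does a Metropolis-Hastings sampler gain by letting its subsampled accept/reject test be biased? We study this for an isotropic Gaussian posterior in $d$ dimensions, under the normal approximation of mini-batch means with which Korattikara, Chen and Welling analyze their sequential test. Samplers move along uniformly random directions, see only log-likelihood differences, and may adapt freely. Suppose the start has $V\ge1$ times the posterior variance and the expected cost is $bd$ passes over the data. Among samplers whose output is not underdispersed, the least risk of a weighted average as an estimate of the posterior mean is $(1+O(d^{-1/2}))/(1/V+b)$ per coordinate. For $V\le2$, tests with detailed balance attain it, so bias gains nothing to leading order. Bias does shorten burn-in. If $V\to\infty$ and $\log V=o(d)$, the best tests with detailed balance need $(\frac18+o(1))\,d\log\log V$ passes to reach the scale of the posterior, while biased tests need at most $d/2$.
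\end{abstract}

\section{Introduction}

The Metropolis-Hastings (MH) algorithm reads the whole dataset at every step. \citet{kcw} proposed to read it in mini-batches and to stop as soon as a $t$-test is confident about the decision. Stopping early biases the chain, but it pays for more steps. They argued that on a finite budget this trade lowers the mean squared error, or risk, and that MCMC algorithms should therefore come with a knob for the bias. They closed by asking for an algorithm that turns the knob during the run so that the risk is always as low as possible.

Their test changes two things at once: it is sequential, and it gives up detailed balance. A sequential test need not give up detailed balance. To find out what the bias itself is worth, one should compare the best biased test with the best unbiased one. This calls for a lower bound that covers every test and every way of adapting it, including chains that are not reversible, not stationary and not Markov.

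We make this comparison for random walks on an isotropic Gaussian posterior, under the normality assumptions of \citet{kcw}. The answer has two parts. First, we find the lowest possible risk for the posterior mean at every budget, up to a factor $1+O(d^{-1/2})$, among samplers that are not underdispersed. An optimal schedule switches the bias off after at most $d/2$ passes over the data, and from a warm start it never switches it on. Second, we find the price of detailed balance during burn-in. From a start with $V$ times the posterior variance, where $V\to\infty$ and $\log V=o(d)$, it is $(\frac18+o(1))\,d\log\log V$ passes. This is far below the $d\log V$ needed with full data, but it is unbounded in $V$, unlike the cost with bias.

\citet{ps} asked which approximate kernel is best for a given budget, and studied the question through upper bounds on the error. \citet{bdh} argued heuristically, and \citet{seita} proved in a Gaussian example, that confidence-based tests read a constant fraction of the data at equilibrium. The closest lower bounds are those of \citet{jps}, who show for many models and a fixed kernel that subsampling gains at most a factor logarithmic in the size of the dataset, and of \citet{psz}, who remove the logarithm for stochastic gradient Langevin dynamics. \citet{zhang} bound the worst-case batch size of exact stateless tests up to an unspecified constant. These bounds allow more general likelihoods than ours. They do not determine the optimal risk, or compare the best biased and unbiased burn-in. Our two constructions use the acceptance rule of \citet{ball} for simulated annealing with Gaussian noise. Methods with control variates \citep{cornish,prado} lie outside our model.

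Section~\ref{sec:model} sets up the model and Section~\ref{sec:risk} defines risk and burn-in. Section~\ref{sec:test} describes the test behind our upper bounds. We state the main results in Section~\ref{sec:main}, apply them in Section~\ref{sec:examples}, and list open questions in Section~\ref{sec:end}. The proofs are in the appendices.

\section{Sequential Metropolis-Hastings Tests}\label{sec:model}

Let the posterior be $\cN(0,I_d)$ with $d\ge4$. A random walk proposes $\theta'=\theta+\ell\omega$, where $\ell>0$ and $\omega$ is uniform on the unit sphere. A random $\ell$ gives the usual Gaussian proposal. With $\xi=-\ip{\omega}{\theta}$, the log posterior ratio is
\begin{equation}
x=\tfrac12\left(|\theta|^2-|\theta'|^2\right)=\ell\xi-\ell^2/2 .
\end{equation}
It is a sum of $N$ log-likelihood differences $l_i$, whose variance $\sigma_l^2$ we take to satisfy $N\sigma_l^2=\ell^2$. This is the information equality. It holds exactly in a Gaussian location model with a flat prior when the sample covariance matches the model.

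A test reads the $l_i$ in random order and watches their running mean $\bar l$. Assumptions 1 and 2 of \citet{kcw} say that the running means are jointly normal and that $\sigma_l$ is known. After a fraction $\pi$ of the data, put $\tau=\pi/(1-\pi)$. Dropping a factor $N/(N-1)$, the values of $N\bar l$ at $\tau\le\tau'$ have mean $x$ and covariance $\ell^2/\tau'$. So watching $\tau(N\bar l/\ell+\ell/2)$ amounts to watching
\begin{equation}
Y_\tau=\xi\tau+W_\tau ,
\end{equation}
where $W$ is a standard Brownian motion. We adopt this as our model. All results are proved inside it, and we do not bound the error of the normal approximation at finite $N$.

A \emph{sampler} starts at $\theta_0\sim\cN(0,VI_d)$, where $V\ge1$, and makes a fixed number $T$ of steps. Step $t$ is as follows:
\begin{enumerate}
\item A uniform direction $\omega_t$ and a Brownian motion are drawn independently of each other and of the past.
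\item The sampler watches $Y$, with $\xi=-\ip{\omega_t}{\theta_t}$, up to a stopping time $\tau_t\in[0,\infty]$. It pays $\pi_t=\tau_t/(1+\tau_t)$ passes. The choice $\tau_t=\infty$ costs one pass and reveals $\xi$.
\item It chooses a real number $L_t$ and moves to $\theta_{t+1}=\theta_t+L_t\omega_t$.
\end{enumerate}
The choices may depend on private randomness and on everything watched so far. They may not otherwise use the coordinates of the states or directions. We assume $\E|\theta_t|^2<\infty$.

An \emph{accept/reject sampler} picks $\ell_t>0$ before step $t$ and takes $L_t\in\{0,\ell_t\}$. Given the past and $\ell_t$, it accepts with some probability $a(x)$. We call the test \emph{exact} if it satisfies detailed balance,
\begin{equation}\label{eq:db}
a(x)=e^x a(-x)\qquad\text{for all real }x,
\end{equation}
and we call the sampler exact if all its tests are.

\section{Risk and Burn-in on a Fixed Budget}\label{sec:risk}

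The sampler gives each state a weight $w_t\ge0$ on reaching it, with $\sum_{t=0}^Tw_t=1$. This covers ergodic averages, thinning and discarding a burn-in. Its \emph{budget}, \emph{risk} and \emph{spread} are
\begin{equation}
b=\frac1d\,\E\sum_t\pi_t,\qquad
R=\frac1d\,\E\Big|\sum_tw_t\theta_t\Big|^2,\qquad
S=\E\sum_tw_t\min(1,r_t),
\end{equation}
where $r_t=|\theta_t|/\sqrt d$. An average of $k$ independent posterior draws has $R=1/k$.

The spread separates samplers from optimizers. An exact line search, $L_t=\xi$, has $\E r_T^2\le Ve^{-b}$, but it collapses onto the mode. Under the posterior,
\begin{equation}\label{eq:spread}
\E\min(1,r)\ge1-\E|1-r^2|\ge1-\sqrt{2/d}.
\end{equation}
So in high dimension, a sampler with $S$ bounded away from $1$ has a bias of order one on the bounded function $\min(1,r)$. We call a sampler \emph{underdispersed} if $S<1-2/\sqrt d$. The spread puts no limit on overdispersion.

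The \emph{burn-in cost} of a class of samplers is the infimum of $\E\sum_t\pi_t$ over its members with $\E r_T^2\le2$. We write $\cB_{\rm all}$ for all samplers, $\cB_{\rm exact}$ for exact ones, and $\cB_{\rm full}$ for those that read all the data at every step. A start at a fixed distance from the mode, in the original units of the parameter, corresponds to $V$ of order $N$.

\section{A Test with Two Boundaries}\label{sec:test}

Let $X_s=Y_s-\ell s/2$. This is a Brownian motion with drift $\nu=x/\ell$, and in terms of the data $X_\tau=\tau N\bar l/\ell$. Algorithm~\ref{alg:test} stops it at one of two lines.

\begin{algorithm}
\caption{Two-boundary test}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE step length $\ell$, levels $A,B>0$, slope $\lambda\ge0$
\WHILE{$\lambda\tau-B<X_\tau<A$}
\STATE Read more data, increasing $\tau$ continuously
\ENDWHILE
\STATE Accept if $X_\tau=A$, and reject otherwise
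\end{algorithmic}
\end{algorithm}

The likelihood ratio of drift $\nu$ against drift $-\nu$ at a finite stopping time is $e^{2\nu X_\tau}$. It equals $e^{2\nu A}$ on every accepted path, so
\begin{equation}
a(x)=e^{2Ax/\ell}\,a(-x).
\end{equation}
The step is therefore reversible for $\cN(0,\frac{\ell}{2A}I_d)$. The temperature $\ell/(2A)$ is a bias knob, and the test is exact when $A=\ell/2$, whatever the rejection line. For $\lambda=0$ this is the test of \citet{wald}. The acceptance rule, and the observation that it leaves the rejection rule free, are due to \citet{ball}.

\section{Lower Bounds and Test Design}\label{sec:main}

We treat the risk in Section~\ref{sec:optrisk} and burn-in in Section~\ref{sec:burn}.

\subsection{The Optimal Risk}\label{sec:optrisk}

Our first result places no condition on the bias, the step lengths or the number of steps. It is proved in Appendices~\ref{app:info} and~\ref{app:lower}.

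\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that every sampler in the model of Section~\ref{sec:model} satisfies
\[
R\ \ge\ \Big(1-\frac{C}{\sqrt d}\Big)\frac{S^2}{1/V+b}.
\]
\end{theorem}

The bound resembles the van Trees inequality \citep{gill}, and its proof also ends with Cauchy-Schwarz. The usual argument, however, charges a test its Fisher information $\tau=\pi/(1-\pi)$. That is infinite for a test that reaches the end of the data, and the line search above shows that the conclusion is false without $S$. We replace the score by a martingale adapted to the rotational symmetry, whose variance is controlled by $\pi$.

\begin{theorem}\label{thm:upper}
In the same model, for every $d$, $V\ge1$, $b>0$ and $\delta>0$, there are a deterministic schedule for Algorithm~\ref{alg:test} and deterministic weights with budget at most $b$ and
\[
S\ge1-\frac2{\sqrt d},\qquad R\le\frac{1+\delta}{1/V+b}.
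\]
If $V\le2$, all the tests are exact. Otherwise the biased tests come first and cost at most $d/2$ passes in expectation.
\end{theorem}

The schedule, analyzed in Appendix~\ref{app:upper}, uses short steps and rejects quickly. After about $sd$ passes its temperature is
\begin{equation}\label{eq:schedule}
\max\Big\{1,\ \frac{1}{2(1/V+s)}\Big\}.
\end{equation}
This curve does not depend on the final budget. In our model, and for the posterior mean, it answers the closing question of \citet{kcw}. The biased phase imitates stochastic approximation with a decreasing gain \citep{robbins}, and the exact phase relies on averaging the iterates, as in \citet{polyak}.

\subsection{The Optimal Burn-in}\label{sec:burn}

Is the biased phase needed to bring the chain to the posterior quickly? The next theorem, proved in Appendix~\ref{app:burn}, says that it is, by a factor that grows very slowly.

\begin{theorem}\label{thm:burn}
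In the same model, let $V\to\infty$ and $(\log V)/d\to0$. Then
\begin{align*}
\cB_{\rm full}&\ge(1-o(1))\,d\log V,\\
\cB_{\rm exact}&=\big(\tfrac18+o(1)\big)\,d\log\log V,\\
\big(\tfrac13-o(1)\big)\,d\ \le\ \cB_{\rm all}&\le d/2 .
\end{align*}
Both upper bounds are achieved by deterministic schedules for Algorithm~\ref{alg:test}.
\end{theorem}

The first line is a familiar limit on isotropic search \citep[cf.][]{jag} and is included for comparison. The main content is the second line, and its constant has two sources. Suppose $|\theta|^2=dz$ with $z$ large. Detailed balance allows $|\theta|^2$ to fall by at most about $4\xi^2$ per pass, and a typical direction has $\xi^2\approx z$. But a test can discard an ordinary direction after only about $1/z$ of a pass, in the spirit of delayed acceptance \citep{christen}. It can therefore afford to wait for the best of nearly $z$ directions, which has $\xi^2\approx2z\log z$. This gives $dz/db\approx-8z\log z$. The proof shows that the sloped line in Algorithm~\ref{alg:test} achieves this rate and that no exact test beats it.

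\section{Examples}\label{sec:examples}

\subsection{Random Walk with the Sequential $t$-Test}

In our model, the test of \citet{kcw} draws $u$ uniformly from $[0,1]$ and computes $\sqrt\tau\,(N\bar l-\log u)/\ell$ after each mini-batch. It stops when the absolute value exceeds a threshold set by the knob $\epsilon$, or when the data run out. It accepts if $N\bar l>\log u$. Appendix~\ref{app:t} shows that this test cannot escape Theorem~\ref{thm:lower} by losing spread.

\begin{proposition}\label{prop:t}
For this test, with $\epsilon$, the mini-batch size and the step length chosen adaptively before each step,
\[
S\ge1-3/d-4\sqrt{\log(T+2)/d}.
\]
Hence $R\ge(1-o(1))/(1/V+b)$ as $d\to\infty$ with $\log T=o(d)$.
\end{proposition}

For $V\le2$ and runs of this length, no tuning of the $t$-test has a lower risk, to leading order, than the exact test of Theorem~\ref{thm:upper}.

\subsection{Random Walk with Full Data}

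Take $V=1$ and ordinary MH with proposal covariance $\ell^2I_d/d$. \citet{rgg} prove that as $d\to\infty$ one coordinate at step $\lfloor sd\rfloor$ converges weakly to the stationary solution of $dZ=-2\kappa Z\,ds+2\sqrt\kappa\,dW$. Here $\kappa=\frac12\ell^2\Phi(-\ell/2)$, with maximum $0.331$, and $\Phi$ is the normal distribution function. Integrating the equation gives
\[
\tfrac12(Z_0+Z_b)+\kappa\int_0^bZ_s\,ds=Z_0+\sqrt\kappa\,W_b .
\]
Stationarity bounds the fourth moments, so the corresponding weighted average has $R\to1/(1+\kappa b)$. By Theorem~\ref{thm:lower}, at fixed $b$ in this limit, any sampler with $S\to1$ is matched by tuned MH with $1/\kappa\approx3.02$ times the budget. Sequential testing can thus lower the risk, as \citet{kcw} observed, but here the whole gain is available without bias.

\section{Conclusions and Future Work}\label{sec:end}

For random walks on an isotropic Gaussian posterior, under the normal approximation, bias does not improve the leading-order risk for the mean from a warm start unless the sampler is underdispersed. From a distant start with $\log V=o(d)$ it saves a factor of order $\log\log V$ in burn-in. That separation is asymptotic, since $\log\log V$ is about $3$ when $V=10^9$.

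Our cost counts only the data read, and the optimal schedules make many cheap proposals. It would be useful to know the optimum when each proposal carries an overhead. The lower bounds use rotational symmetry and fresh directions, and we do not know whether they extend to anisotropic posteriors or persistent directions. We also leave open whether the constant $\frac18$ survives when detailed balance is weakened to invariance.

\appendix

\section{What One Test Reveals}\label{app:info}

Throughout, $C$ is an absolute constant that may change between occurrences. Let $\cG_t$ be the whole history up to $\theta_t$, including states, directions and $w_t$. In this appendix we condition on $\cG_t$ and drop the index $t$. The variable $\eta=\xi/|\theta|$ has density proportional to $(1-\eta^2)^{(d-3)/2}$ on $(-1,1)$, and $\E\eta^2=1/d$.

Let $\cF$ be generated by $\cG_t$, the private randomness and $Y$ up to $\tau$. Put
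\[
\bar\eta=\E[\eta\mid\cF],\qquad \Gamma=\E\Big[\frac{\eta^2}{1-\eta^2}\,\Big|\,\cF\Big].
\]
We follow the posterior mean as a martingale, as in filtering and stochastic localization \citep{eldan}.

\begin{lemma}\label{lem:info}
Let $d\ge16$ and $\delta=d^{-1/2}$. Then $\mathrm{Var}(\eta\mid\cF)\le1/(d-3)$ and
\begin{equation}\label{eq:info}
\E\bar\eta^2\le\frac{d}{(d-3)^2}\max(1,r^2)\,\E\pi .
\end{equation}
Moreover $\Gamma\le C(\delta+\Xi)$ for an $\cF$-measurable $\Xi\ge0$ with $\E\Xi\le C\delta\,\E\bar\eta^2$.
\end{lemma}

\begin{proof}
Given $Y$ up to time $s$, the density of $\eta$ is proportional to
\[
(1-\eta^2)^{(d-3)/2}\exp\big(|\theta|\eta Y_s-|\theta|^2\eta^2s/2\big).
\]
Write $\E_s$ for expectation under it, and $M=M_s$ and $v_s$ for its mean and variance. Integration by parts against $\eta-M$ gives
\[
(d-3)\,\E_s\Big[(\eta-M)\Big(\frac{\eta}{1-\eta^2}-\frac{M}{1-M^2}\Big)\Big]+|\theta|^2s\,v_s=1 .
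\]
The difference quotient of $\eta/(1-\eta^2)$ between $M$ and $\eta$ equals $\frac{1+M\eta}{(1-M^2)(1-\eta^2)}$. It is at least $1$ and at least $\frac1{2(1-\eta^2)}$. Hence
\begin{equation}\label{eq:var}
v_s\le\frac1{d-3+|\theta|^2s},\qquad \E_s\frac{(\eta-M)^2}{1-\eta^2}\le\frac2{d-3}.
\end{equation}
These hold along every path, so they hold at stopping times. At $s=\infty$ they are trivial.

The process $M$ is a bounded continuous martingale with $M_0=0$, and It\^o's formula gives $d\langle M\rangle_s=|\theta|^2v_s^2\,ds$. With $k=|\theta|^2/(d-3)$,
\[
\langle M\rangle_\tau\le\frac1{d-3}\cdot\frac{k\tau}{1+k\tau}\le\frac{\min\{1,\max(1,k)\pi\}}{d-3}.
\]
Since $\E\bar\eta^2=\E\langle M\rangle_\tau$, this proves \eqref{eq:info}. The Burkholder-Davis-Gundy inequality also gives
\begin{equation}\label{eq:bdg}
\E\sup_{s\le\tau}M_s^4\le C\,\E\langle M\rangle_\tau^2\le(C/d)\,\E\bar\eta^2 .
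\end{equation}

Let $\Lambda_s=\E_s(1-\eta^2)^{-1}$ and $\Xi=\bar\eta^4\Lambda_\tau/\delta$. If $|M_s|\le\frac12$, then $\Lambda_s\le C$, by \eqref{eq:var} and a split at $|\eta|=\frac34$. Also $\Gamma\le4/(d-3)+2\bar\eta^2\Lambda_\tau$ by \eqref{eq:var}. The product $\bar\eta^2\Lambda_\tau$ is at most $C\delta$ if $\bar\eta^2\le\delta$, and at most $\Xi$ otherwise. Finally, let $\sigma$ be the first time $|M|=\frac12$. Then
\[
\E[\bar\eta^4\Lambda_\tau]\le C\,\E\bar\eta^4+\E[\Lambda_\sigma;\sigma<\tau]
\le C\,\E\bar\eta^4+C\,\PP(\sigma<\tau),
\]
which is at most $(C/d)\E\bar\eta^2$ by \eqref{eq:bdg}.
\end{proof}

We record one more fact for accept/reject steps. Pair each $\xi>\ell/2$ with $\xi^*=\ell-\xi$. The two have log ratios $x>0$ and $-x$, and $\xi^2-\xi^{*2}=2x$. If $f$ is the density of $\xi$, then for $\ell/2<\xi<|\theta|$,
\begin{equation}\label{eq:pair}
f(\xi)\le(1-q)^{(d-3)/2}f(\xi^*),\qquad q=2x/|\theta|^2\le\eta^2 .
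\end{equation}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume that $d$ exceeds an absolute constant. Put $p=\sqrt d$, $\delta=1/p$ and $\phi=\theta/\sqrt d$, so that $r=|\phi|$.

\subsection{A Geometric Inequality}

We smooth $\min(1,r)$ and define two potentials:
\begin{gather*}
K(r)=(1+r^{-p})^{-1/p},\qquad G=K/r,\qquad Q=K/r^2,\\
\Psi(r)=-\int_r^\infty Q(s)K'(s)\,ds,\qquad \Omega(r)=-\int_r^\infty \frac{K(s)^2}{s^3}\,ds .
\end{gather*}
Then $2^{-\delta}\min(1,r)\le K\le\min(1,r)$. The function $K$ increases, $G$ and $Q$ decrease, $K'=G/(1+r^p)$, and $|K''|\le2pG/r$. Integration gives $-\Psi\le\delta/r^2$ for $r\ge1$ and $-\Psi\le\log(1/r)+\delta$ for $r<1$. Hence
\begin{equation}\label{eq:initial}
G^2-\Psi\le(1+\delta)/r^2,\qquad -\Omega\le1/(2r^2),\qquad \Psi,\Omega\le0 .
\end{equation}

A step of relative length $y=L/|\theta|\neq0$ leads to the radius $r'$ given by
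\[
r'^2=r^2(1-2y\eta+y^2)\ge r^2(1-\eta^2).
\]
Functions without an argument are evaluated at $r$, and $\Delta$ denotes the change from $r$ to $r'$. Define
\[
\zeta=\frac{\Delta K}{yr}+G\eta .
\]
As $K$ increases and $G$ decreases, $|\Delta K|\le G|r'-r|$. Also $|r'-r|\le r|y|\min(1,|y-2\eta|)$. Thus
\begin{equation}\label{eq:zeta}
|\zeta|\le G\min(2,\ |y|+3|\eta|).
\end{equation}

\begin{lemma}\label{lem:geo}
If $r'\ge|y|r$, then $\zeta^2\le\Delta\Psi+G^2\eta^2$. In all cases, $\zeta^2\le\Delta\Psi+2G^2\eta^2/(1-\eta^2)$.
\end{lemma}

\begin{proof}
Let $h=yr$. We have $2Gh\eta=Q(h^2-\Delta(r^2))$ and $\Delta K-Q\Delta(r^2)=r'^2\Delta Q$. Therefore
\[
\zeta^2-G^2\eta^2=Q\Delta K+\Delta K\,\Delta Q\,r'^2/h^2 .
\]
Monotonicity gives $\Delta\Psi\ge Q(r')\Delta K$ and $\Delta K\Delta Q\le0$, so
\[
\zeta^2-G^2\eta^2-\Delta\Psi\le|\Delta K\Delta Q|\,(1-r'^2/h^2).
\]
This settles the case $r'\ge|h|$. If $r'<r$, then $|\Delta K|\le K$ and $|\Delta Q|\le Q(r^2/r'^2-1)\le Q\eta^2/(1-\eta^2)$, which suffices because $KQ=G^2$. If $r\le r'<|h|$, then
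\[
(\Delta K)^2\le\int_r^{r'}\frac{K'(s)^2}{s}\,ds\int_r^{r'}s\,ds\le\Delta\Psi\cdot\frac{h^2}2,
\]
and we use $\zeta^2\le2(\Delta K/h)^2+2G^2\eta^2$.
\end{proof}

\subsection{A Substitute for the Score}

Let $g_t=G(r_t)\phi_t/r_t$. Since $\E(1-\eta^2)^{-1}<\infty$, every $r_t^{-2}$ is integrable, and so are both potentials.

\begin{lemma}\label{lem:score}
There is a $\cG_{t+1}$-measurable vector $U_t$ with $\E[U_t\mid\cG_t]=0$ and $\ip{U_t}{\phi_{t+1}}=\ip{g_{t+1}-g_t}{\phi_{t+1}}$ such that, for a fixed absolute constant $C_1>0$,
\[
\E|U_t|^2\le(1+C\delta)\,\E\pi_t/d+\E\Delta\Psi+C_1\delta\,\E\Delta\Omega .
\]
\end{lemma}

\begin{proof}
Write $e=\phi_t/r$ and $\omega_t=-\eta e+\sqrt{1-\eta^2}\,n$. Given $\cG_t$, the unit vector $n$ is uniform in $e^\perp$ and independent of $\eta$ and of the test. With $\rho=1-y\eta$,
\[
\phi_{t+1}=r\big(\rho e+y\sqrt{1-\eta^2}\,n\big),\qquad
\ip{g_{t+1}-g_t}{\phi_{t+1}}=K(r')-\rho K=yr\zeta .
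\]
Note that $y$ is $\cF$-measurable. Set $U_t=0$ if $y=0$. Otherwise set $U_t=cn+c'e$, where
\[
(c,c')=\begin{cases}
\big(\zeta/\sqrt{1-\eta^2},\ 0\big), & |y|>\frac14,\\[2pt]
\big(\rho\bar c/\sqrt{1-\eta^2},\ y(\zeta/\rho-\bar c)\big)\text{ with }\bar c=\E[\zeta/\rho\mid\cF], & |y|\le\frac14 .
\end{cases}
\]
In both cases $\rho c'+y\sqrt{1-\eta^2}\,c=y\zeta$ and $\E[c'\mid\cF]=0$. This gives the two identities. With $\hat y=\min(1,|y|)$, we claim that
\begin{equation}\label{eq:one}
\E[|U_t|^2\mid\cF]\le G^2\bar\eta^2+\E[\Delta\Psi\mid\cF]+CG^2\big(\delta\hat y^2+\delta\bar\eta^2+\Xi\big).
\end{equation}

For $|y|>\frac14$, Lemma~\ref{lem:geo} and \eqref{eq:zeta} give $\E[c^2\mid\cF]\le\E[\Delta\Psi\mid\cF]+6G^2\Gamma$. Lemma~\ref{lem:info} then gives \eqref{eq:one}.

For $0<|y|\le\frac14$, regard $\zeta$, $\rho$ and $\Delta\Psi$ as functions of $\eta\in[-1,1]$. Both $\rho$ and $r'/r$ lie in $[\frac34,\frac54]$, and $\partial_\eta r'=-yr^2/r'$. The bounds on $K'$ and $K''$ give
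\[
|\partial_\eta(\zeta/\rho)|\le CG,\qquad
|\partial^2_\eta(\zeta/\rho)|\le CpG|y|,\qquad
|\partial^2_\eta\Delta\Psi|\le CpG^2y^2 .
\]
We expand around $\bar\eta$ and use $\mathrm{Var}(\eta\mid\cF)\le C\delta^2$:
\begin{gather*}
\E[c'^2\mid\cF]\le C\delta G^2y^2,\qquad
|\bar c-\zeta(\bar\eta)/\rho(\bar\eta)|\le C\delta G|y|,\\
\Delta\Psi(\bar\eta)\le\E[\Delta\Psi\mid\cF]+C\delta G^2y^2,\qquad
\E\Big[\frac{\rho^2}{1-\eta^2}\,\Big|\,\cF\Big]\le\rho(\bar\eta)^2+C(\delta+\Gamma).
\end{gather*}
By \eqref{eq:zeta}, it follows that $\E[c^2\mid\cF]\le\zeta(\bar\eta)^2+CG^2(y^2+\bar\eta^2)(\delta+\Gamma)$. The first part of Lemma~\ref{lem:geo}, applied at $\bar\eta$, now yields \eqref{eq:one}.

It remains to absorb the term in $\hat y^2$. Since $K$ increases, $\Delta\Omega\ge\frac12G^2(1-r^2/r'^2)$. If $|y|\le\frac14$, put $D=y^2-2y\eta\ge-\frac12$. Then $1-r^2/r'^2\ge D-2D^2$, whose conditional mean is at least $y^2/4-5\bar\eta^2$ for $d\ge67$. If $|y|>\frac14$, then $1-r^2/r'^2$ is at least $\frac1{33}$ when $|\eta|\le\frac1{16}$, and it is always at least $-\eta^2/(1-\eta^2)$. Its conditional mean is therefore at least $\frac1{33}-9\Gamma\ge\frac1{66}-C\Xi$. In both cases,
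\[
G^2\hat y^2\le132\,\E[\Delta\Omega\mid\cF]+CG^2(\bar\eta^2+\Xi).
\]
Insert this in \eqref{eq:one}, take expectations, and use Lemma~\ref{lem:info} with $G^2\max(1,r^2)\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $U=g_0+\sum_{t<T}U_t$. Its terms are orthogonal in $L^2$, and the potentials in Lemma~\ref{lem:score} telescope. By \eqref{eq:initial} and $\E r_0^{-2}=d/((d-2)V)$,
\begin{equation}\label{eq:U}
\E|U|^2\le(1+C\delta)(1/V+b).
\end{equation}

Let $\hat\phi=\sum_tw_t\phi_t$ and $h_t=\E[\sum_{j\ge t}w_j\phi_j\mid\cG_t]$, with $h_{T+1}=0$. Apply an orthogonal map fixing $\phi_t$ to all directions from step $t$ on. This preserves their law, and it changes no observation, decision or weight. So $h_t$ is fixed by every such map, and is a multiple of $\phi_t$. Lemma~\ref{lem:score} then gives
\[
\E\ip{\hat\phi}{U_t}=\E\ip{h_{t+1}}{U_t}=\E\ip{h_{t+1}}{g_{t+1}-g_t}.
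\]
Add $\E\ip{\hat\phi}{g_0}=\E\ip{h_0}{g_0}$ and sum by parts:
\[
\E\ip{\hat\phi}{U}=\sum_{t=0}^T\E\ip{h_t-h_{t+1}}{g_t}=\E\sum_tw_tK(r_t)\ge2^{-\delta}S .
\]
As $R=\E|\hat\phi|^2$, Cauchy-Schwarz and \eqref{eq:U} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{The Limit of Short Steps}

Fix $d$, numbers $b,\beta>0$ and a continuous function $\gamma:[0,b]\to[2,\infty)$. Put $h=b/T$, $\alpha=\beta/(1+\beta)$ and $\gamma_t=\gamma((t+1)h)$. At step $t$, run Algorithm~\ref{alg:test} with
\[
A=\sqrt{dh/\alpha},\qquad B=\beta A,\qquad\lambda=0,\qquad\ell_t=\gamma_tA .
\]
The temperature is $\gamma_t/2$. Define $e_t$ by
\begin{equation}\label{eq:sa}
\theta_{t+1}=\theta_t+\gamma_t(e_t-h\theta_t).
\end{equation}

\begin{lemma}\label{lem:short}
Allow any start with $\E|\theta_0|^4<\infty$. Let $v'=\gamma^2-2\gamma v$ with $v(0)=\E r_0^2$, and let $T\to\infty$ with $th\to s$. Then:
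\begin{enumerate}
\item the first $t$ steps cost at most $(1+\beta)sd+o(1)$ passes in expectation;
\item $\E|\sum_{j<t}e_j|^2\to sd$ and $\E\ip{\theta_0}{\sum_{j<t}e_j}\to0$;
\item $\E r_t^2\to v(s)$, and if $\theta_0\sim\cN(0,VI_d)$ then $\theta_t$ converges in law to $\cN(0,v(s)I_d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants here may depend on everything except $T$. The exit formula for Brownian motion gives the acceptance probability $\psi(A\nu)$, where
\[
\psi(z)=\frac{1-e^{-2\beta z}}{1-e^{-2(1+\beta)z}},\qquad\psi(0)=\psi'(0)=\alpha,
\]
and $\psi'$ and $\psi''$ are bounded. Steps have length $O(\sqrt h)$ and conditional mean $O(h|\theta_t|)$. So $\E|\theta_t|^4=O(1)$ by Gronwall's inequality. Wald's identity gives
\[
\E[\tau\mid\xi]=A\,\frac{(1+\beta)\psi(A\nu)-\beta}{\nu}=\beta A^2+O(A^3|\nu|),
\]
and part 1 follows from $\pi\le\tau$.

Next, $e_t=A\omega_t1_{\rm accept}+h\theta_t$ and $\E[\omega_t\xi\mid\cG_t]=-\theta_t/d$. Expanding $\psi$ gives
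\[
\E[e_t\mid\cG_t]=O\big(h^{3/2}(1+|\theta_t|^2)\big),\quad
\mathrm{Cov}(e_t\mid\cG_t)=hI_d+O\big(h^{3/2}(1+|\theta_t|^2)\big).
\]
Thus the $e_t$ are martingale differences of size $O(\sqrt h)$, plus remainders whose $L^2$ norms sum to $O(\sqrt h)$. This proves part 2. By \eqref{eq:sa}, $\theta_t$ is a linear combination of $\theta_0$ and the $e_j$ with bounded deterministic coefficients. Computing its second moment, and applying the martingale central limit theorem given $\theta_0$, proves part 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $1/\gamma(s)=\min(\frac12,\,1/V+s)$, which is \eqref{eq:schedule}, and set $\gamma_{-1}=V$. Define the weights by
\[
(1/V+b)\,w_t=h+\frac1{\gamma_{t-1}}-\frac1{\gamma_t}\quad(t<T),\qquad(1/V+b)\,w_T=\frac1{\gamma_{T-1}} .
\]
They are nonnegative and sum to one. Dividing \eqref{eq:sa} by $\gamma_t$ and summing gives
\[
(1/V+b)\sum_tw_t\theta_t=\theta_0/V+\sum_te_t .
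\]
By Lemma~\ref{lem:short}, $R\to1/(1/V+b)$. Since $\gamma\ge2$ and $v(0)\ge1$, we have $v\ge1$. Part 3 of the lemma holds along every sequence $th\to s$, so \eqref{eq:spread} gives $\liminf S\ge1-\sqrt{2/d}$.

Tests are biased only while $s<\frac12-1/V$. To finish, run the construction with a slightly smaller $b$, take $\beta$ small, and then take $T$ large. \qed

\section{Proof of Theorem~\ref{thm:burn}}\label{app:burn}

In this appendix $\delta\in(0,\frac1{10})$ is fixed, and $C_\delta$ depends only on $\delta$. We take the limit in the theorem first and then let $\delta\to0$.

\subsection{Two Bounds on a Single Test}

Fix a test and its step length. Let $\pi(\xi)$ be its expected cost given $\xi$. The first lemma prices a downhill move.

\begin{lemma}\label{lem:price}
Let $H(\xi)=((4+\delta)\xi^2+C_\delta)\,\pi(\xi)$, with $C_\delta$ large enough. For every exact test and every $\xi>\ell/2$,
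\[
2x\,\big(a(x)-a(-x)\big)\le H(\xi)+H(\xi^*).
\]
\end{lemma}

\begin{proof}
Write $a=a(x)$ and $a^*=a(-x)=e^{-x}a$, and assume $a>0$. The drifts of $X$ under $\xi$ and $\xi^*$ are $\pm\nu$, with $0<\nu<\xi$. At a bounded stopping time $\sigma$, the log-likelihood ratio under $\xi$ is $2\nu^2\sigma+2\nu W_\sigma$. We choose $\alpha>0$ small and then $x_0$ large, both in terms of $\delta$.

Suppose $x\ge x_0$. Let $s_1=(1-2\alpha)\ell/(2\nu)$ and $\sigma=\min(\tau,s_1)$. Then $2\nu^2s_1=(1-2\alpha)x$ and $1+s_1\le\xi/\nu$. Under $\xi$, acceptance is covered by three events.
\begin{enumerate}
\item $\tau>s_1$. The cost is then at least $(1-2\alpha)\ell/(2\xi)$, so the probability is at most $2\xi\pi(\xi)/((1-2\alpha)\ell)$.
\item $2\nu W_\sigma>\alpha x$. Since $\E W_\sigma^2=\E\sigma\le(1+s_1)\pi(\xi)$, the probability is at most $4\xi^2\pi(\xi)/(\alpha x)^2$.
\item The test accepts, $\tau\le s_1$ and $2\nu W_\sigma\le\alpha x$. The likelihood ratio is then at most $e^{(1-\alpha)x}$, so the probability is at most $e^{(1-\alpha)x}a^*=e^{-\alpha x}a$.
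\end{enumerate}
Adding these and using $x\le\ell\xi$ gives
\[
2xa\,(1-e^{-\alpha x})\le\Big(\frac4{1-2\alpha}+\frac8{\alpha^2x}\Big)\xi^2\pi(\xi),
\]
which proves the lemma in this case.

Suppose $x<x_0$. Let $\sigma=\min(\tau,\alpha)\le(1+\alpha)\pi$. Let $a_1$ and $a_1^*$ be the probabilities of accepting by time $\alpha$ under $\xi$ and $\xi^*$, and put $J(u,v)=(u-v)\log(u/v)$. Data processing for the symmetrized Kullback-Leibler divergence gives
\[
J(a_1,a_1^*)\le2\nu^2(\E_\xi\sigma+\E_{\xi^*}\sigma)\le2\nu^2(1+\alpha)\big(\pi(\xi)+\pi(\xi^*)\big).
\]
The function $J$ is convex. At $(a,a^*)$ its value is $x(a-a^*)$, its first partial derivative is at most $2x$, and its second is negative. Hence
\[
J(a_1,a_1^*)\ge x(a-a^*)-2x(a-a_1),\qquad a-a_1\le(1+1/\alpha)\,\pi(\xi).
\]
We conclude with $\nu^2\le\xi^2\le\xi^{*2}+2x_0$.
\end{proof}

The second lemma limits how far any test can concentrate its spending on rare directions.

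\begin{lemma}\label{lem:screen}
Let $z=r^2$, $Z=\sqrt d\,\eta$ and $\bar\pi=\E\pi(\xi)$, the average over directions. Then $\pi(\xi)\le C(1+z)\,e^{|Z|}\,\bar\pi$.
\end{lemma}

\begin{proof}
Let $s_0=1/(1+z)$, $\sigma=\min(\tau,s_0)$ and $m(\xi)=\E_\xi\sigma$. Then $\sigma/2\le\pi\le\sigma/s_0$. Differentiating the likelihood ratio gives
\[
|m'(\xi)|=|\E_\xi[\sigma W_\sigma]|\le(\E_\xi\sigma^2\cdot\E_\xi\sigma)^{1/2}\le\sqrt{s_0}\,m(\xi).
\]
As $\xi=\sqrt z\,Z$, we get $m(\xi)\le e^{|Z|+2}m(\xi')$ whenever $|\xi'|\le2\sqrt z$. A random direction satisfies this last condition with probability at least $\frac34$. Average over $\xi'$.
\end{proof}

\subsection{Lower Bound for Exact Samplers}

Let $z_*\ge e$ be a large constant depending on $\delta$. For $z>0$ put
\[
\bar z=\min\{\max(z,z_*),V\},\qquad
\Lambda(z)=\max(z,z_*)^2\,\frac{\log\bar z}{\bar z},\qquad
F(z)=\int_0^z\frac{ds}{\Lambda(s)} .
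\]
Thus $\Lambda(z)=z\log z$ on $[z_*,V]$. The function $\Lambda$ is nondecreasing and $\Lambda(z)/z^2$ is nonincreasing.

Condition on the past and on $\ell$. Let $z=r^2$, and let $z'$ be its next value. In the notation of \eqref{eq:pair}, an acceptance at $\xi$ lowers $F$ by $D_-$ and one at $\xi^*$ raises it by $D_+$, where
\[
D_-\le\frac{zq}{\Lambda(z)}(1-q)^{-2},\qquad D_+\ge\frac{zq}{\Lambda(z)}(1+q)^{-2}\ge\frac{zq}{\Lambda(z)}(1-q)^2 .
\]
For $d\ge11$, \eqref{eq:pair} gives $f(\xi^*)D_+\ge f(\xi)D_-$. We drop the uphill moves whose partners lie outside the support of $f$. Since $zq=2x/d$ and $q\le\eta^2$,
\begin{align}
\E[F(z)-F(z')]&\le\frac1{d\,\Lambda(z)}\int_{\ell/2<\xi<|\theta|}\frac{f(\xi)}{(1-\eta^2)^2}\,2x\big(a(x)-a(-x)\big)\,d\xi\nonumber\\
&\le\frac1{d\,\Lambda(z)}\,\E\frac{H(\xi)}{(1-\eta^2)^2}.\label{eq:drift}
\end{align}
The second step uses Lemma~\ref{lem:price} and the fact that $f(\xi)/(1-\eta^2)^2$ decreases in $|\xi|$.

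Split the last expectation at $Z^2=(2+\delta)\log\bar z$. Below this level $\eta^2=o(1)$, because $\log V=o(d)$. That part is eventually at most
\[
\big((8+C\delta)\,z\log\bar z+C_\delta\big)\bar\pi .
\]
Above this level we use Lemma~\ref{lem:screen}. The density of $Z$ times $(1-\eta^2)^{-2}$ is at most $C\exp(-\frac{d-7}{2d}Z^2)$. For large $d$, that part is therefore at most
\[
C_\delta(1+z)^2\,\bar\pi\int_{Z^2>(2+\delta)\log\bar z}Z^2e^{|Z|-\frac{d-7}{2d}Z^2}\,dZ\ \le\ C_\delta\frac{(1+z)^2}{\bar z}\,\bar\pi .
\]
These constants do not depend on $z_*$. Now $z\log\bar z\le\Lambda(z)$, while $1$ and $(1+z)^2/\bar z$ are both at most $4\Lambda(z)/\log z_*$. For large $z_*$, \eqref{eq:drift} is thus at most $(8+C\delta)\bar\pi/d$. Summing over steps,
\[
\E F(r_0^2)-\E F(r_T^2)\le(8+C\delta)\,b .
\]
If $\E r_T^2\le2$, concavity gives $\E F(r_T^2)\le F(2)\le1$. Since $\PP(r_0^2\ge V/2)\to1$, we have $\E F(r_0^2)\ge(1-o(1))\log\log V$. This proves the lower bound on $\cB_{\rm exact}$.

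\subsection{Upper Bound for Exact Samplers}

Let $z_k=V^2(1+\delta)^{-k}$, and let $k_*$ be the last index with $z_k\ge z_*$. Again $z_*$ is a large constant depending on $\delta$. Stage $k=1,\dots,k_*$ runs Algorithm~\ref{alg:test} $n_k=\lceil dz_k^{1-\delta}\rceil$ times, with
\[
\lambda=\lambda_k=\frac{\sqrt{2(1-3\delta)z_k\log z_k}}{1+2\delta},\qquad
\ell=2\delta\lambda,\qquad A=\ell/2,\qquad B=1/\lambda .
\]
These tests are exact. The two lines meet at time $\delta+\lambda^{-2}\le1$. If $\tau_-$ is the time at which $X$, left unstopped, hits the rejection line, then the Brownian first-passage formulas give
\begin{equation}\label{eq:passage}
\E[\tau_-;\tau_-<\infty]\le\frac1{\lambda|\nu-\lambda|},\qquad
\PP(\tau_-<\infty)=e^{-2(\nu-\lambda)^+/\lambda}.
\end{equation}
We need three facts about one step of stage $k$.

\emph{Uphill moves.} If $\nu<0$, acceptance requires $W_\tau\ge\ell/2$. So $a\le4\E\tau/\ell^2\le4/(\ell^2\lambda|\nu|)$. The expected positive part of the change in $|\theta|^2$ is thus at most $8/(\ell\lambda)\le1/z_k$.

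\emph{Cost.} If $\nu\ge\lambda$, then $\delta\le2x/(4\lambda^2)$. Treating acceptances with $\nu\ge\lambda$ separately and using \eqref{eq:passage} for the rest,
\[
\pi(\xi)\le\frac{2x^+a(x)}{4\lambda^2}+\frac1{\lambda^2}+\min\Big\{1,\frac1{\lambda|\nu-\lambda|}\Big\}.
\]
At every state, $f$ is symmetric and unimodal, so $f(\xi)\le1/(2|\xi|)$. In particular $f\le1/\lambda$ where $|\nu-\lambda|\le\lambda/2$. The last two terms therefore have mean at most $C\lambda^{-2}\log\lambda\le C/z_k$.

\emph{Progress.} Call the step a success if it is accepted and $\nu\ge(1+\delta)\lambda$. A success lowers $|\theta|^2$ by at least $4\delta\lambda^2\ge z_k$. Suppose $|\theta|^2\ge dz_k$. Then $\nu\ge(1+\delta)\lambda$ whenever $Z\ge Z_k:=\sqrt{2(1-3\delta)\log z_k}$. Since $Z_k^2=o(d)$ uniformly in $k$, the density of $Z$ on $[Z_k,Z_k+1]$ is at least $C^{-1}\exp(-(1+o(1))(Z_k+1)^2/2)$. By \eqref{eq:passage}, such a direction is accepted with probability at least $1-e^{-2\delta}$. For large $z_*$, a success thus eventually has probability at least $z_k^{-1+2\delta}$.

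Let $I_k$ be the total uphill change of $|\theta|^2$ in stage $k$, so that $\E I_k\le n_k/z_k\le2dz_k^{-\delta}$. Let $E_k$ be the event that $|\theta|^2\ge dz_k$ throughout the stage and there are fewer than $d$ successes. Comparison with a binomial variable of mean at least $dz_k^\delta\ge2d$ gives $\PP(E_k)\le\exp(-z_k^\delta/8)$.

Let $D_k=(|\theta|^2-dz_k)^+$ at the end of stage $k$. Outside $E_k$, either $|\theta|^2$ drops below $dz_k$, or the successes lower it by at least $dz_k$. As $z_{k-1}-z_k=\delta z_k$,
\[
D_k\le D_{k-1}+I_k+\delta dz_k1_{E_k}.
\]
Also $\E D_0\le d\,\E r_0^4/V^2\le3d$. The errors are summable along the geometric sequence $z_k$. So the mean $m_k$ of $|\theta|^2$ after stage $k$ satisfies
\begin{equation}\label{eq:mk}
m_k\le d(z_k+C_\delta),\qquad 0\le k\le k_* .
\end{equation}

The expected total downhill change in stage $k$ is $m_{k-1}-m_k+\E I_k$. By the cost bound, all stages together cost at most
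\[
\sum_{k=1}^{k_*}\frac{m_{k-1}-m_k}{4\lambda_k^2}+C_\delta d .
\]
The factors $1/\lambda_k^2$ increase with $k$. We may therefore sum by parts and apply \eqref{eq:mk}, which bounds the cost by
\[
d\sum_{k=1}^{k_*}\frac{\delta z_k}{4\lambda_k^2}+C_\delta d
\le\frac{1+C\delta}8\,d\sum_{k=1}^{k_*}\frac{\delta}{\log z_k}+C_\delta d
\le\frac{1+C\delta}8\,d\log\log V+C_\delta d .
\]
At this point $\E r^2\le C_\delta$, and the fourth moment is finite. We finish with the exact tests of Lemma~\ref{lem:short}, taking $\gamma=2$ and $\beta=1$. There $v(s)=1+(v(0)-1)e^{-4s}$, so a further $C_\delta d$ passes bring $\E r^2$ below $2$.

\subsection{The Remaining Bounds}

Every step satisfies $\E r_{t+1}^2\ge(1-1/d)\E r_t^2$. Hence $\cB_{\rm full}\ge(d-1)\log(V/2)$.

Under the schedule \eqref{eq:schedule}, $v(s)=1/(1/V+s)$ until $v=2$ at $s=\frac12-\frac1V$, and $v<2$ afterwards. Lemma~\ref{lem:short} with $b=\frac12-\frac1{2V}$ and small $\beta$ gives $\cB_{\rm all}\le d/2$.

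Finally, take any sampler with $\E r_T^2\le2$. Append a step with $L=\sqrt d$ that reads no data, and put all the weight on its endpoint. There $r'^2=r^2-2r\eta+1\ge1-\eta^2$, so $R\le3$ and $S\ge1-1/d$. Theorem~\ref{thm:lower} gives $b\ge\frac13-o(1)$. \qed

\section{Proof of Proposition~\ref{prop:t}}\label{app:t}

Given $u$, the test accepts with probability $\psi(x-\log u)$ for some function $\psi$. Raising all the statistics cannot turn an acceptance into a rejection, so $\psi$ is nondecreasing. It has limits $0$ and $1$, and symmetry gives $\psi(y)+\psi(-y)=1$ for $y\ne0$. So $\psi$ agrees almost everywhere with the distribution function of a symmetric variable $D$, and $a(x)=\E\min(1,e^{x-D})$.

For $x\ge0$, conditioning on $|D|$ gives
\begin{equation}\label{eq:heat}
e^xa(-x)-a(x)=\tfrac12\,\E\big[(e^{\min(x,|D|)}-1)(1-e^{-|D|})\big]\ge0 .
\end{equation}
Let $\alpha=2\sqrt{\log(T+2)/d}$. We may assume $\alpha\le1$, as the claim is otherwise trivial. Put
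\[
\rho^2=\frac{d-3}{1+\alpha},\qquad F_t=\exp\big(\alpha(\rho^2-|\theta_t|^2)/2\big).
\]
If $|\theta_t|\le\rho$, then \eqref{eq:pair} gives $f(\xi)\le e^{-(1+\alpha)x}f(\xi^*)$. Together with \eqref{eq:heat}, this yields
\[
f(\xi)\,a(x)\,(e^{\alpha x}-1)\le f(\xi^*)\,a(-x)\,(1-e^{-\alpha x}),
\]
so $\E[F_{t+1}\mid\cG_t]\le F_t$. If $|\theta_t|>\rho$, then $F_{t+1}\le e^{\alpha\rho^2\eta^2/2}$. The even moments of $\sqrt d\,\eta$ are at most those of a standard normal, so this has mean at most $\sqrt{1+\alpha}\le2$.

Also $\E F_0=e^{\alpha\rho^2/2}(1+\alpha V)^{-d/2}\le1$. Hence $\E F_t\le1+2t$ and $\E\max(1,F_0,\dots,F_T)\le(T+2)^2$. Jensen's inequality now gives
\[
S\ge\frac1d\,\E\min\big(\rho^2,\min_t|\theta_t|^2\big)\ge\frac{\rho^2}d-\frac{4\log(T+2)}{\alpha d}\ge1-\frac3d-2\alpha .
\]
The bound on $R$ follows from Theorem~\ref{thm:lower}. \qed

\end{document}
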